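# How Many More False Positives Can the SCAD and the MCP Make than the Lasso?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCAD and the MCP do not shrink large coefficients, so they are commonly expected to select fewer irrelevant regressors than the Lasso. In the AIC of Umezu, Shimizu, Masuda and Ninomiya for generalized linear models, the limiting expected number of such regressors appears as a constant $K$ in the bias term. In this paper, we compare the values of $K$ for the three methods at a common tuning parameter. The expected ordering can fail, and we determine by how much. Suppose that there are $m$ irrelevant regressors and that the Lasso selects at least one of them on average. Then the SCAD and the MCP select at most $\{1/2+o(1)\}\log m/\log\log m$ times as many, and this factor is attained. If the irrepresentable condition holds with constant $\theta<1$, the sharp constant $1/2$ becomes $2\theta/(1+\sqrt\theta)^2$. We also find the sharp exponent for the opposite comparison. As a consequence, we determine how far a signal can reduce the degrees of freedom of the Lasso.

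## 1. Introduction

The Lasso (Tibshirani 1996) shrinks every coefficient that it keeps. Part of the signal therefore stays in the residual, where irrelevant regressors can pick it up. This mechanism underlies the irrepresentable condition (Zhao and Yu 2006) and the early false discoveries on the Lasso path (Su et al. 2017). The SCAD (Fan and Li 2001) and the MCP (Zhang 2010) have the same slope $\lambda$ as the Lasso at the origin, but they are flat far from it. They leave large coefficients unshrunk, and they can recover the support without the irrepresentable condition (Loh and Wainwright 2017). One would thus expect them to make fewer false positives than the Lasso at the same $\lambda$. The precise comparisons known to us concern special designs, such as the block-diagonal designs of Ke and Wang (2022).

The work of Umezu et al. (2015) makes it possible to ask the question for all designs at once. Extending the asymptotics of Knight and Fu (2000), they showed that the bias term of the AIC for these penalties is the number of relevant regressors plus a Gaussian expectation $K$, which they evaluated by simulation. This constant is also the limiting expected number of false positives. For a given $\lambda$, the penalty enters it only through a shift vector $b$, and this shift vanishes for the SCAD and the MCP when the signals are strong. The question is therefore whether $K(b)$ is smallest at $b=0$.

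Equivalently, does pure noise minimize the degrees of freedom of the Lasso? Degrees of freedom can be non-monotone in the tuning parameter (Kaufman and Rosset 2014), and they can be unbounded for non-convex procedures (Janson et al. 2015). However, we know of no earlier study of their minimum over the signal.

We show that the answer is negative and give the extent of the failure. Let $\alpha_{\rm S}$ be the limiting false positive rate of the SCAD or the MCP, let $\alpha_{\rm L}$ be that of the Lasso, and put $L=\log(1/\alpha_{\rm S})$. Over all designs satisfying the irrepresentable condition with constant $\theta\in(0,1)$, we prove that, as $L\to\infty$,
$$
\{1-o(1)\}\frac{(1+\sqrt\theta)^2}{2\theta}\,\frac{\log L}{L}\,\alpha_{\rm S}\ \le\ \alpha_{\rm L}\ \le\ \alpha_{\rm S}^{(1-\theta)^2-o(1)} .
$$
Neither the constant on the left nor the exponent on the right can be improved. With $\theta$ replaced by $1$, the left inequality holds for every design.

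Two ingredients come from earlier work. The derivative formula in Lemma 3 is a version, for the noise level, of the identity of Mikkelsen and Hansen (2018) for the least-squares refit of the Lasso. The union bound in that lemma is of the kind used by Bellec and Zhang (2021) to control the variance of the selected model size. We combine these with a reflection argument that compares the unshifted problem with the shifted one at a slightly higher noise level.

Section 2 describes the model and interprets $K$. Section 3 derives the bounds, and Section 4 constructs designs that attain the main one. Section 5 discusses the scope of the results. Supporting proofs are collected in the appendix.

## 2. Setting and assumptions

Let $y_1,\dots,y_n$ be independent responses from a generalized linear model with natural link. Up to a constant, the log-likelihood is $\ell_n(\beta)=\sum_i\{y_i^{\rm T}X_i\beta-a(X_i\beta)\}$, where $a''$ is positive definite. The parameter ranges over an open convex set $\mathcal B\subset\mathbb R^p$ containing the true value $\beta^*$. We consider
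$$
\hat\beta_\lambda=\mathop{\rm argmin}_{\beta\in\mathcal B}\Big\{-\ell_n(\beta)+n^{1/2}\sum_{j=1}^pp_\lambda(\beta_j)\Big\}
$$
under the following conditions.

- **(C1)** The $X_i$ lie in a compact set $\mathcal X$, and $X\beta$ is interior to the natural parameter space for all $X\in\mathcal X$ and $\beta\in\mathcal B$.
- **(C2)** The empirical distribution of the $X_i$ converges, and $-\ell_n''(\beta)/n$ has a positive-definite limit $J(\beta)$.
- **(C3)** The penalty is even, continuous, non-decreasing in $|\beta|$, and continuously differentiable away from the origin. It satisfies $p_\lambda(0)=0$ and $p_\lambda'(0+)=\lambda>0$.

Let $\mathcal J^{(1)}=\{j:\beta_j^*=0\}$, let $\mathcal J^{(2)}$ be its complement, and let $m=|\mathcal J^{(1)}|\ge1$. Superscripts denote the corresponding blocks. With $J=J(\beta^*)$ and $p'=(p'_\lambda(\beta^*_j))_{j\in\mathcal J^{(2)}}$, put
$$
\Sigma=J^{(11)}-J^{(12)}J^{(22)-1}J^{(21)},\qquad b=J^{(12)}J^{(22)-1}p' .
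$$
For $s\in\mathbb R^p$, write $s^{(1|2)}=s^{(1)}-J^{(12)}J^{(22)-1}s^{(2)}$ and define
$$
\hat u=\mathop{\rm argmin}_{u\in\mathbb R^m}\big\{u^{\rm T}\Sigma u/2-u^{\rm T}(s^{(1|2)}+b)+\lambda\|u\|_1\big\},\tag{1}
$$
$$
U(s)=\big(\hat u,\ J^{(22)-1}(s^{(2)}-p'-J^{(21)}\hat u)\big).
$$
By Lemma 1 and Theorem 1 of Umezu et al. (2015),
$$
s_n=n^{-1/2}\ell_n'(\beta^*)\stackrel{\rm d}\to s\sim{\rm N}(0,J),\qquad n^{1/2}(\hat\beta_\lambda-\beta^*)=U(s_n)+o_{\rm p}(1).\tag{2}
$$
Their Theorem 2 gives the asymptotic bias term of the AIC as $|\mathcal J^{(2)}|+K(b)$, where
$$
K(b)={\rm E}[\hat u^{\rm T}s^{(1|2)}].
$$
The degrees-of-freedom formula for the Lasso (Zou et al. 2007; Tibshirani and Taylor 2012) gives this constant a second meaning.

**Lemma 1.** Under (C1)–(C3), ${\rm E}\big[|\{j\in\mathcal J^{(1)}:\hat\beta_{\lambda,j}\ne0\}|\big]\to K(b)$ as $n\to\infty$.

See Section A.2 for the proof. From now on, we suppose that the non-zero coefficients lie in the region where the SCAD and MCP penalties are constant. For these two methods $p'=0$, so their common constant is $K(0)$. For the Lasso,
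$$
b=\lambda J^{(12)}J^{(22)-1}{\rm sgn}(\beta^{*(2)}).
$$
Thus $\|b\|_\infty\le\theta\lambda$ with $\theta<1$ is the irrepresentable condition with constant $\theta$. Our bounds are stated for an arbitrary $b$, so they also cover every other penalty satisfying (C3).

Throughout, $\bar\Phi$ denotes the standard normal upper tail probability, and
$$
c(\theta)=\begin{cases}2\theta/(1+\sqrt\theta)^2&(0<\theta<1),\\ 1/2&(1\le\theta\le\infty),\end{cases}
\qquad\quad \psi(l)=1+2\sqrt l+2l .
$$

## 3. Comparison of false positives

### 3.1 Preparations

Choose $d_1,\dots,d_m\in\mathbb R^N$ with Gram matrix $\Sigma$, and represent $s^{(1|2)}$ as $(d_j^{\rm T}z)_j$ with $z\sim{\rm N}(0,I_N)$. Let $\Pi_b$ be the Euclidean projection onto
$$
P_b=\{v\in\mathbb R^N:\ |d_j^{\rm T}v+b_j|\le\lambda\ \text{ for all }j\},
$$
and put $F_b(z)=z-\Pi_b(z)$. As for any closed convex set,
$$
F_b(z)^{\rm T}\{v-\Pi_b(z)\}\le0\qquad(v\in P_b),\tag{3}
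$$
$$
|F_b(z)-F_b(z')|^2\le(z-z')^{\rm T}\{F_b(z)-F_b(z')\}.\tag{4}
$$
The optimality conditions for (1) say that $\sum_j\hat u_jd_j=F_b(z)$. Hence
$$
K(b)={\rm E}[z^{\rm T}F_b(z)].\tag{5}
$$
If the $d_j$ are linearly dependent and $P_b$ is non-empty, we take (5) as the definition of $K(b)$. When they are independent, let $A_b(z)$ be the support of $\hat u$, and let $H_b(z)$ be the orthogonal projection onto the span of $\{d_j:j\in A_b(z)\}$.

**Lemma 2.** (i) Let the $d_j$ be linearly independent. Outside a finite union of hyperplanes, $A_b$ is locally constant, $F_b$ has Jacobian $H_b$, and $|d_j^{\rm T}\Pi_b(z)+b_j|<\lambda$ for $j\notin A_b(z)$.

(ii) Let the $d_j$ be arbitrary, and suppose that some point satisfies all the inequalities defining $P_b$ strictly. Replace $d_j$ by $(d_j,\epsilon e_j)\in\mathbb R^{N+m}$, where $e_j$ is the $j$-th coordinate vector. Then the resulting value of $K(b)$ converges to the original one as $\epsilon\to0$.

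Part (i) is well known, and both parts are proved in Section A.1. In the rest of this section the $d_j$ are independent. We vary the noise level and put $k_b(\sigma)={\rm E}[|A_b(\sigma z)|]\in(0,m]$. Stein's formula gives
$$
{\rm E}[z^{\rm T}F_b(\sigma z)]=\sigma k_b(\sigma),\qquad\text{and in particular}\quad K(b)=k_b(1).\tag{6}
$$

**Lemma 3.** The function $\sigma k_b(\sigma)$ is locally absolutely continuous on $(0,\infty)$. Its derivative is almost everywhere $q_b(\sigma)={\rm E}[|H_b(\sigma z)z|^2]$, and for every $\sigma>0$,
$$
q_b(\sigma)\le k_b(\sigma)\,\psi\big(\log\{em/k_b(\sigma)\}\big).\tag{7}
$$

The proof is in Section A.3. For random vectors, write $\langle f,f'\rangle={\rm E}[f^{\rm T}f']$ and $\|f\|^2=\langle f,f\rangle$. Fix any
$$
\Lambda\ge\psi\big(\log\{2em/K(b)\}\big).\tag{8}
$$
Since $\sigma k_b(\sigma)$ is non-decreasing, $k_b(\sigma)\ge K(b)/2$ on $[1,2]$. On this interval (7) therefore gives $q_b(\sigma)\le\Lambda\sigma k_b(\sigma)$. By Gronwall's inequality,
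$$
\int_1^{1+t}q_b(\sigma)\,{\rm d}\sigma\le e^{\Lambda t}K(b)\qquad(0\le t\le1).
$$
The derivative of $F_b(\sigma z)$ in $\sigma$ is $H_b(\sigma z)z$, so the Cauchy–Schwarz inequality yields
$$
\|F_b((1+t)z)-F_b(z)\|^2\le te^{\Lambda t}K(b)\qquad(0\le t\le1).\tag{9}
$$
Thus the noise level can be raised by almost $(\log\Lambda)/\Lambda$ before the fit moves by an amount of order $K(b)^{1/2}$.

### 3.2 Excess of the SCAD and the MCP

Put $f_0=F_0(z)$ and $f_b=F_b(z)$. Since $P_0$ is symmetric, $f_0$ is an odd function of $z$.

Half the difference of any two points of $P_b$ belongs to $P_0$. We may therefore apply (3) for $P_0$ with
$$
v=\{\Pi_b((1+t)z)-\Pi_b(-(1+t)z)\}/2 .
$$
For this choice,
$$
v-\Pi_0(z)=tz+f_0-\{F_b((1+t)z)-F_b(-(1+t)z)\}/2 .
$$
Taking expectations and using the oddness of $f_0$, we obtain
$$
tK(0)+\|f_0\|^2\le\langle f_0,F_b((1+t)z)\rangle\qquad(t\ge0).\tag{10}
$$

Let $f_b^{\rm o}=\{F_b(z)-F_b(-z)\}/2$. By (4), $|f_b^{\rm o}|^2\le z^{\rm T}f_b^{\rm o}$, so $\|f_b^{\rm o}\|^2\le K(b)$. At $t=0$, inequality (10) reads $\|f_0\|^2\le\langle f_0,f_b\rangle=\langle f_0,f_b^{\rm o}\rangle$. Hence
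$$
\|f_0\|^2\le\|f_b^{\rm o}\|^2\le K(b).\tag{11}
$$

Next, suppose that $\|b\|_\infty\le\theta\lambda$. We claim that
$$
\langle f_0,f_b\rangle-\|f_0\|^2\le c(\theta)K(b)/2.\tag{12}
$$
For every $b$, the left-hand side equals $\langle f_0,f_b^{\rm o}\rangle-\|f_0\|^2$, which is at most $\|f_b^{\rm o}\|^2/4\le K(b)/4$. This settles the case $\theta\ge1$.

If $\theta<1$, then $(1-\theta)P_0\subset P_b$. Applying (3) for $P_b$ with $v=(1-\theta)(z-f_0)$ gives
$$
\|f_b\|^2-(1-\theta)\langle f_0,f_b\rangle\le\theta K(b).
$$
The left-hand side is identically
$$
(1+\sqrt\theta)^2\big\{\langle f_0,f_b\rangle-\|f_0\|^2\big\}+\|f_b-(1+\sqrt\theta)f_0\|^2 ,
$$
and (12) follows.

Substituting (9), (11) and (12) into (10), we arrive at the first inequality of the following theorem.

**Theorem 1.** Let $\theta\in(0,\infty]$ and $\|b\|_\infty\le\theta\lambda$. For every $\Lambda$ satisfying (8),
$$
\frac{K(0)}{K(b)}\le\inf_{0<t\le1}\frac{c(\theta)/2+(te^{\Lambda t})^{1/2}}{t}\le\frac{2\Lambda}{\log\Lambda}.\tag{13}
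$$
As $L\to\infty$, uniformly over all $m,\Sigma,\lambda$ and such $b$ with $\max\{K(0),K(b)\}\ge me^{-L}$,
$$
\frac{K(0)}{K(b)}\le\{c(\theta)+o(1)\}\frac{L}{\log L}.\tag{14}
$$

For the second inequality in (13), take $t=(\log\Lambda)/(2\Lambda)$, for which $te^{\Lambda t}\le1/e$.

To obtain (14), put $L'=\log\{m/K(b)\}$. Either $L'\le L$, or $K(0)\ge me^{-L}$ and (13) gives $L'\le L+\log\{2\psi(L'+2)\}$. In both cases $L'\le L+O(\log L)$, so we may take $\Lambda=\{2+o(1)\}L$. Now choose $t=(\log\Lambda-3\log\log\Lambda)/\Lambda$, for which $te^{\Lambda t}\le(\log\Lambda)^{-2}$.

The argument also shows that the expected ordering does hold for the prediction error. Indeed,
$$
{\rm E}[U(s)^{\rm T}JU(s)]=|\mathcal J^{(2)}|+p'^{\rm T}J^{(22)-1}p'+\|f_b\|^2,
$$
and $\|f_0\|\le\|f_b^{\rm o}\|\le\|f_b\|$.

When the irrelevant regressors are only weakly dependent, there is also a bound that does not involve $m$.

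**Theorem 2.** Let $\kappa$ be the largest eigenvalue of the correlation matrix of $\Sigma$. Then $K(0)\le\kappa K(b)$ for all $b$ and $\lambda$.

See Section A.4 for the proof. In particular, $K(0)\le K(b)$ when $\Sigma$ is diagonal.

### 3.3 Excess of the Lasso

Put $l(\sigma)=\log\{em/k_0(\sigma)\}$. Lemma 3 gives $-\sigma l'\le2\sqrt l+2l$, which means that $\sigma\{1+\sqrt{l(\sigma)}\}$ is non-decreasing. For $\theta<1$ and $\sigma=1/(1-\theta)$, it follows that
$$
\sqrt{l(\sigma)}\ge(1-\theta)\sqrt{l(1)}-\theta .
$$

Suppose that $\|b\|_\infty\le\theta\lambda$. The inclusion $(1-\theta)P_0\subset P_b$ gives $|f_b|\le|F_0(\sigma z)|/\sigma$. By (4) with $z'=0$ and by (6), we get $\|f_b\|^2\le k_0(\sigma)$.

Since $f_b$ lies in the range of $H_b(z)$, we also have $K(b)=\langle H_b(z)z,f_b\rangle$. Put $l_b=\log\{em/K(b)\}$. The Cauchy–Schwarz inequality and (7) give
$$
K(b)\le\psi(l_b)\|f_b\|^2\le\psi(l_b)k_0(\sigma).
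$$
Thus $l_b+\log\psi(l_b)\ge l(\sigma)$, and we have proved the following.

**Theorem 3.** If $\|b\|_\infty\le\theta\lambda$ with $\theta<1$, then
$$
\{l_b+\log\psi(l_b)\}^{1/2}\ge(1-\theta)\,l_0^{1/2}-\theta .
$$
In particular, $K(b)/m\le\{K(0)/m\}^{(1-\theta)^2-o(1)}$ as $K(0)/m\to0$, uniformly in the design.

The exponent is attained by $\Sigma=I$ and $b_j=\theta\lambda$ as $\lambda\to\infty$. In that case $K(0)/m=2\bar\Phi(\lambda)$ and $K(b)/m\ge\bar\Phi((1-\theta)\lambda)$.

## 4. Least favorable designs

We now show that the constant in (14) is sharp. The design has a few irrelevant regressors that measure a common factor, and many that load weakly on it. The shrinkage bias of the Lasso brings the former into the model, and they absorb the noise in the factor. Without that bias, the same noise is absorbed by a large number of the latter, each with a small coefficient.

### 4.1 Construction

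Fix $\theta\in(0,1)$, an integer $r\ge1$ and $\delta>0$, and put $R=\sqrt r/(1+\sqrt\theta)$. Choose unit vectors $w_1,\dots,w_G\in\mathbb R^r$, forming a set closed under negation, such that $\|\eta\|_*=\max_iw_i^{\rm T}\eta$ satisfies
$$
\|\eta\|_*\le|\eta|\le(1+\delta)\|\eta\|_* .
$$
For large $m$, let $M=\lfloor m/G\rfloor-1$ and $L=\log M$. Define $T$, $\rho$ and $\lambda$ by
$$
M\bar\Phi(T)=\frac1{\log L},\qquad\rho=\frac{(1+\delta)\log L}{\theta RT},\qquad\lambda=T+\rho(1-\theta)R .
$$
Note that $T^2\sim2L$.

In $\mathbb R^r\times\mathbb R^{GM}$, take the following vectors and shifts, for $i\le G$ and $l\le M$:
$$
d_i=(\lambda w_i/R,\,0),\quad b_i=\theta\lambda;\qquad\qquad d_{il}=(\rho w_i,\,e_{il}),\quad b_{il}=0 .
$$
Add zero vectors with zero shifts to bring their number to $m$. Then
$$
P_0=\{(\eta,v):\ \|\eta\|_*\le R,\ \ |v_{il}+\rho w_i^{\rm T}\eta|\le\lambda\ \text{ for all }i,l\}.
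$$
Because the $w_i$ come in opposite pairs, $P_b$ is the part of $P_0$ on which $\eta$ belongs to $Q=\{\eta:\|\eta\|_*\le(1-\theta)R\}$.

Write $z=(z_0,(z_{il}))$, and let $\Pi_Q$ be the projection onto $Q$. In Section A.5 we prove that, as $m\to\infty$,
$$
K(b)\to{\rm E}\big[z_0^{\rm T}\{z_0-\Pi_Q(z_0)\}\big],\tag{15}
$$
$$
\liminf\frac{\log L}{L}K(0)\ge\frac{2\theta R}{1+\delta}\,{\rm E}\big[\{|z_0|-(1+\delta)R\}_+\big].\tag{16}
$$

As $\delta\to0$, the set $Q$ converges to the ball of radius $(1-\theta)R=(1-\sqrt\theta)\sqrt r$. The two right-hand sides then converge to
$$
{\rm E}\big[|z_0|\{|z_0|-(1-\sqrt\theta)\sqrt r\}_+\big]\qquad\text{and}\qquad2\theta R\,{\rm E}[(|z_0|-R)_+].
$$
Since $|z_0|/\sqrt r\to1$ in $L^2$ as $r\to\infty$, these are asymptotically $r\sqrt\theta$ and $c(\theta)r\sqrt\theta$. By choosing $r$ large and then $\delta$ small, we can therefore make the limit in (15) exceed $1$. At the same time, the ratio of the right-hand sides of (16) and (15) is as close to $c(\theta)$ as we wish.

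### 4.2 Realization as a regression model

The origin satisfies all the inequalities for $P_0$ and $P_b$ strictly. By Lemma 2(ii), we may make the $d_j$ linearly independent while changing $K(0)$ and $K(b)$ arbitrarily little. Multiplying the $d_j$, $b$ and $\lambda$ by a common positive number changes neither polyhedron, so we may also assume $|d_j|^2\le1/2$.

Append two coordinates, and let $J$ be the Gram matrix of
$$
\big(d_j,\ b_j/(\sqrt2\lambda),\ \gamma_j\big)\quad(j\le m),\qquad(0,1,1)/\sqrt2,\qquad(0,1,-1)/\sqrt2 ,
$$
where $\gamma_j$ is chosen to give a unit vector. Let the last two regressors be the relevant ones, with large positive coefficients. Then $J$ is a positive-definite correlation matrix, its Schur complement is $\Sigma$, and $\lambda J^{(12)}J^{(22)-1}(1,1)^{\rm T}=b$.

Finally, take the Gaussian linear model with unit variance whose regressors cycle through the rows of $\sqrt p\,J^{1/2}$. It satisfies (C1) and (C2). For $\theta\ge1$, we use the same construction with a value slightly below $1$. This proves the following theorem.

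**Theorem 4.** Fix $\theta\in(0,\infty]$. Consider all models and tuning parameters with $m$ irrelevant regressors for which the shift of the Lasso satisfies $\|b\|_\infty\le\theta\lambda$ and $K(b)\ge1$. Then, as $m\to\infty$,
$$
\sup\frac{K(0)}{K(b)}=\{c(\theta)+o(1)\}\frac{\log m}{\log\log m}.
$$
The same formula holds if the supremum is restricted to Gaussian linear models with standardized regressors, exactly two of which are relevant.

The upper bound here is (14) with $L=\log m$. Since $c(\theta)>0$ for all $\theta>0$, no fixed margin in the irrepresentable condition restores the expected ordering, even up to a constant factor.

There is also a consequence that involves no limit in the sample size. Let $y\sim{\rm N}(\mu,I_n)$, let $X$ be any $n\times p$ matrix, and let $\hat\beta$ minimize $|y-X\beta|^2/2+\lambda\|\beta\|_1$. The degrees of freedom are ${\rm df}(\mu)={\rm E}[(y-\mu)^{\rm T}X\hat\beta]$.

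Take the columns of $X$ as the $d_j$ and put $b=X^{\rm T}\mu$. Then $P_b=P_0-\mu$ and ${\rm df}(\mu)=K(b)$. Lemma 2(ii), applied at the points $-\mu$ and $0$, extends (13) to dependent columns. Conversely, for independent columns every $b$ has the form $X^{\rm T}\mu$.

**Corollary 1.** Over all $n$, $X$, $\lambda$ and $\mu$ with ${\rm df}(\mu)\ge1$,
$$
\sup\frac{{\rm df}(0)}{{\rm df}(\mu)}=\Big\{\frac12+o(1)\Big\}\frac{\log p}{\log\log p}\qquad(p\to\infty).
$$

## 5. Discussion

In the limit (2), removing the shrinkage of the large coefficients never increases the prediction error. It can nevertheless increase the number of false positives, and with it the bias term of the AIC, by an unbounded factor. The two worst cases are very unequal. The SCAD and the MCP can lose only a factor of order $L/\log L$, whereas the Lasso can lose a power of the false positive rate.

The comparison is made at a common $\lambda$ and in the scaling of Umezu et al. (2015). In that scaling the curvature of the penalty has no effect on coefficients of order $n^{-1/2}$, and $n$ tends to infinity before $m$ does. Our results do not compare separately tuned procedures, nor penalties whose curvature acts at the noise level.

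The factor in Theorem 4 grows slowly, and our examples require large $m$. We do not know the smallest $m$ for which $K(b)<K(0)$ is possible. It would also be useful to find the best function of $\kappa$ in Theorem 2. Since $\kappa\le m$, Theorem 4 shows that it grows at least like $\log\kappa/\log\log\kappa$.

## A. Proofs

### A.1 Proof of Lemma 2

For a set $A$, let $D_A$ have columns $(d_j)_{j\in A}$. For a sign vector $\varsigma$, put
$$
u_A(z)=(D_A^{\rm T}D_A)^{-1}(D_A^{\rm T}z+b_A-\lambda\varsigma).
$$
The solution of (1) has support $A$ and signs $\varsigma$ if and only if $u_A(z)$ has these signs and
$$
|d_j^{\rm T}\{z-D_Au_A(z)\}+b_j|\le\lambda\qquad(j\notin A).
$$
The expression inside the absolute value is affine in $z$. It is not constant, because $d_j$ is not in the range of $D_A$. Remove the finitely many hyperplanes on which one of these expressions equals $\pm\lambda$. At any remaining point, the conditions for its own pair $(A,\varsigma)$ hold strictly, and hence hold in a neighborhood. In that neighborhood $F_b(z)=D_Au_A(z)$, which proves (i).

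For (ii), let $v_0$ satisfy the inequalities strictly. The point $(v_0,0)$ belongs to every perturbed polyhedron. The perturbed projections of a fixed point are therefore bounded, and their limit points as $\epsilon\to0$ lie in $P_b\times\mathbb R^m$.

Any point of $P_b\times\mathbb R^m$, moved slightly toward $(v_0,0)$, belongs to the perturbed polyhedron for all small $\epsilon$. Hence each limit point is the projection onto $P_b\times\mathbb R^m$. The distance to each polyhedron is at most the distance to $(v_0,0)$, so dominated convergence applies in (5). ∎

### A.2 Proof of Lemma 1

By (C1), the functions $\ell_n''/n$ are equicontinuous near $\beta^*$. Thus (2) gives
$$
n^{-1/2}\ell_n'(\hat\beta_\lambda)=s_n-JU(s_n)+o_{\rm p}(1).
$$
Let $\xi_n$ be the first block of the left-hand side. Then $(n^{1/2}\hat\beta_\lambda^{(1)},\xi_n)$ converges in distribution to $(\hat u,\xi)$, where $\xi=s^{(1|2)}+b-\Sigma\hat u$. By Skorokhod's representation, we may suppose that the convergence is almost sure.

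If $\hat u_j\ne0$, then $\hat\beta_{\lambda,j}\ne0$ eventually. If $\hat u_j=0$, then $|\xi_j|<\lambda$ almost surely by Lemma 2(i). Whenever $\hat\beta_{\lambda,j}\ne0$, stationarity requires $|\xi_{n,j}|=p_\lambda'(|\hat\beta_{\lambda,j}|)$, and this tends to $\lambda$ by (C3). Hence $\hat\beta_{\lambda,j}=0$ eventually in the second case.

The number of false positives thus converges in distribution to $|A_b(z)|$. It is bounded by $m$, so (6) completes the proof. ∎

### A.3 Proof of Lemma 3

For almost every $z$, the ray $\{\sigma z:\sigma>0\}$ meets the exceptional hyperplanes of Lemma 2(i) finitely often. The Lipschitz function $\sigma\mapsto F_b(\sigma z)$ therefore has derivative $H_b(\sigma z)z$ almost everywhere. Taking the inner product with $z$ and using (6) and Fubini's theorem proves the first assertion.

For (7), write $k=k_b(\sigma)$, $\pi=k/m$ and $l=\log(em/k)$. For a fixed set $A$, let $\chi_A$ be the squared norm of the projection of $z$ onto the span of $(d_j)_{j\in A}$. This is a chi-squared variable with $|A|$ degrees of freedom.

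For $0<\tau<1/2$, put $h=\tau+\tau^2/(1-2\tau)$. Since $-\frac12\log(1-2\tau)\le h$ (see Laurent and Massart 2000), we have ${\rm E}[\exp(\tau\chi_A-h|A|)]\le1$. Apply Jensen's inequality at the random set $A_b(\sigma z)$, and then bound that term by the sum over all sets. This gives
$$
\tau q_b(\sigma)-hk+k\log\pi\le\log{\rm E}\Big[\sum_A\pi^{|A|}e^{\tau\chi_A-h|A|}\Big]\le m\log(1+\pi)\le k .
$$
Therefore $q_b(\sigma)\le k\{1+\tau/(1-2\tau)+l/\tau\}$. The choice $1/\tau=2+l^{-1/2}$ gives $k\psi(l)$. ∎

### A.4 Proof of Theorem 2

Put $\bar d_j=d_j/|d_j|$ and $\lambda_j=\lambda/|d_j|$. We show that
$$
{\rm P}\{j\in A_0(z)\}\le2\bar\Phi(\lambda_j)\le{\rm E}[|H_b(z)\bar d_j|^2].\tag{17}
$$
Since $\sum_j|H_b(z)\bar d_j|^2\le\kappa|A_b(z)|$, summing (17) over $j$ proves the theorem.

For the first inequality, let $\Pi'$ be the projection onto the polyhedron obtained from $P_0$ by deleting the $j$-th constraint. If $|\bar d_j^{\rm T}\Pi'(z)|\le\lambda_j$, then $\Pi_0(z)=\Pi'(z)$ and $j\notin A_0(z)$. The function $\bar d_j^{\rm T}\Pi'(z)$ is odd and 1-Lipschitz. By Gaussian isoperimetry (Borell 1975), a 1-Lipschitz function of $z$ with median zero exceeds $t\ge0$ with probability at most $\bar\Phi(t)$. This gives the first inequality. Breheny (2019) discusses this conservativeness for two correlated noise regressors.

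For the second inequality, fix the component $z^\perp$ of $z$ orthogonal to $\bar d_j$, and put $\varphi(t)=\bar d_j^{\rm T}\Pi_b(z^\perp+t\bar d_j)$. For almost all $(z^\perp,t)$,
$$
\varphi'(t)=1-|H_b(z^\perp+t\bar d_j)\bar d_j|^2\in[0,1].
$$
The range of $\varphi$ has length at most $2\lambda_j$, so $\int\varphi'(t)\,{\rm d}t\le2\lambda_j$. Under these two restrictions, the standard normal mean of $\varphi'$ is largest when $\varphi'$ is the indicator of $[-\lambda_j,\lambda_j]$. That mean is therefore at most $1-2\bar\Phi(\lambda_j)$. ∎

### A.5 Proof of (15) and (16)

Let $\mathcal E$ be the event that $|z_{il}|<T$ for all $i$ and $l$. Its complement has probability at most $2GM\bar\Phi(T)=2G/\log L$, which tends to zero.

First consider $(\eta,v)=\Pi_b(z)$. Given $\eta\in Q$, the coordinate $v_{il}$ is the point nearest to $z_{il}$ in
$$
[-\lambda-\rho w_i^{\rm T}\eta,\ \lambda-\rho w_i^{\rm T}\eta]\supset[-T,T].
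$$
Thus $z_{il}-v_{il}$ vanishes on $\{|z_{il}|<T\}$. It is a 1-Lipschitz function of $z$, so Stein's formula gives $|{\rm E}[z_{il}(z_{il}-v_{il})]|\le2\bar\Phi(T)$. These coordinates together contribute $o(1)$ to (5).

On $\mathcal E$, the projection of $z$ onto $Q\times\mathbb R^{GM}$ lies in $P_b$, and hence $\eta=\Pi_Q(z_0)$. Since $\eta$ always lies in the fixed bounded set $Q$, (15) follows.

Next consider $(\eta,v)=\Pi_0(z)$. We claim that
$$
{\rm P}(\|\eta\|_*<R)\to1.\tag{18}
$$
On $\mathcal E$, the point $(0,(z_{il}))$ belongs to $P_0$, so $|F_0(z)|^2\le|z_0|^2$.

Put $\Delta=\{(1+\delta)\log L-1\}/T$, which is positive for large $m$ and tends to zero. Let $N_i$ be the number of indices $l$ with $z_{il}\ge T-\Delta$. If $w_i^{\rm T}\eta=R$ for some $i$, then
$$
v_{il}\le\lambda-\rho R=T-\Delta-1/T\qquad\text{for all }l,
$$
and therefore $|F_0(z)|^2\ge N_i/T^2$. The variable $N_i$ is binomial, and for large $m$ its mean satisfies
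$$
M\bar\Phi(T-\Delta)\ge M\bar\Phi(T)e^{T\Delta-\Delta^2/2}\ge e^{-2}L^{1+\delta}/\log L .
$$
As $G$ is fixed and $T^2\sim2L$, Chebyshev's inequality shows that $\min_iN_i/T^2\to\infty$ in probability. Hence ${\rm P}(\min_iN_i/T^2\le|z_0|^2)\to0$, which proves (18).

When $\|\eta\|_*<R$, only the constraints indexed by $(i,l)$ can be tight. Therefore $F_0(z)=\sum_{i,l}u_{il}d_{il}$, with $u_{il}d_{il}^{\rm T}\Pi_0(z)=\lambda|u_{il}|$. The first block of this identity is $z_0-\eta=\rho\sum_{i,l}u_{il}w_i$. Consequently,
$$
z^{\rm T}F_0(z)\ge\Pi_0(z)^{\rm T}F_0(z)=\lambda\sum_{i,l}|u_{il}|\ge\frac\lambda\rho|z_0-\eta|\ge\frac T\rho\{|z_0|-(1+\delta)R\}_+ .
$$
On the complementary event, $z^{\rm T}F_0(z)\ge0$ by (4). Finally,
$$
\frac T\rho\sim\frac{2\theta R}{1+\delta}\,\frac{L}{\log L}.
$$
Taking expectations and using (18) gives (16). ∎
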